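# How Tight Must Clusters Be for Self-Distillation? Sharp Label Recovery Without Early Stopping in Overparameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation trains a network on a mixture of noisy labels and its own predictions. Dong, Hou, Lu and Zhang proved that it converges to the ground truth labels on clustered data, provided that the clusters have radius $O(1/(n\sqrt d))$ for $n$ samples in dimension $d$. We determine how far this condition can be relaxed, keeping the same network, initialization, step size and algorithm. Radius $n^{-1/2}$ always suffices. If no two centers are antipodal, radius $n^{-o(1)}$ suffices for every non-affine activation. For erf and GELU the critical radius is $\exp(-\Theta(\sqrt{\log n}))$. Below it the labels are recovered. Above it there are datasets on which an arbitrarily wide network first corrects a corrupted label and then memorizes it permanently. For tanh, sigmoid and softplus in fixed dimension, a radius independent of $n$ suffices. We also show that width $\tilde O(n^3)$ keeps all labels correct forever, with no assumption on the smallest eigenvalue of the data kernel matrix.

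## 1 Introduction

A wide network trained on corrupted labels usually learns the clean structure first and memorizes the errors later. Early stopping exploits this order of events, and Li, Soltanolkotabi and Oymak [1] proved that it succeeds on clustered data. Dong, Hou, Lu and Zhang [2] proposed to replace the given labels gradually by the network's own thresholded predictions. Their main theorem says that the outputs then converge in $\ell_2$ to the ground truth, so no stopping time has to be chosen.

That conclusion comes with much stronger hypotheses. The cluster radius $\epsilon$ in [1] is independent of $n$ up to logarithms. The conditions of [2] force $\epsilon=O(1/(n\sqrt d))$ and width $\Omega(n^6d^3)$, so the points of a cluster must be almost identical. This leads to our question: **how much of this cost is needed in order to train forever?**

Very little of it is needed, but it cannot be removed entirely. The relevant quantity is the norm of a function, in the space defined by the Neural Tangent Kernel (NTK), that nearly fits the clean labels. Its growth with $n$ depends on the activation.

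### 1.1 Contributions

- **A stronger convergence theorem.** Theorem 1 contains the theorem of [2], up to constants at any fixed confidence level. It allows larger clusters, narrower networks, hard labels, and schedules that do not depend on $n$.
- **Much larger clusters.** Theorem 2 gives the radii in the table below.
- **A matching lower bound.** Theorem 3 shows that the radius for erf and GELU is optimal, up to the constant in the exponent, for every admissible schedule and label function.

| Activation | Radius in [2] | Radius here |
|---|---|---|
| any with bounded $\phi',\phi''$ | $O(1/(n\sqrt d))$ | $cn^{-1/2}$ |
| any non-affine one | same | $n^{-o(1)}$ |
| erf, GELU | same | $e^{-\Theta(\sqrt{\log n})}$, sharp |
| tanh, sigmoid, softplus | same | $\max\{e^{-C\sqrt{\log n}},\,c_d\}$ |

The last three rows assume that no two centers are antipodal.

## 2 What Limits Distillation Without Early Stopping?

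### 2.1 The Network and Its Neural Tangent Kernel

We use the model of [1, 2]:
$$f(W,x)=v^\top\phi(Wx),\qquad W\in\mathbb R^{k\times d},\quad \|x\|_2=1,\quad d\ge2 .$$
The width $k$ is even. The first half of the entries of $v$ equal $1/\sqrt k$ and the rest equal $-1/\sqrt k$. Only $W$ is trained, and $W_0$ has independent $\mathcal N(0,1)$ entries. We assume $|\phi(0)|,|\phi'|,|\phi''|\le\Gamma$ with $\Gamma\ge1$.

The NTK [3] is
$$\kappa(\langle x,x'\rangle)=\langle x,x'\rangle\,\mathbb E_{w\sim\mathcal N(0,I)}\big[\phi'(w^\top x)\phi'(w^\top x')\big],\qquad \kappa(s)=\sum_{j\ge1}a_js^j ,$$
where $a_j$ is the square of the $(j-1)$-th normalized Hermite coefficient of $\phi'$. For a matrix $X$ with unit rows, $\Sigma(X)$ is its kernel matrix and $\lambda(X)$ is the smallest eigenvalue of $\Sigma(X)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of this kernel, and let $\kappa_x=\kappa(\langle x,\cdot\rangle)$. The two formulas for $\kappa$ give
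$$\|\kappa_x\|_{\mathcal H}\le\Gamma,\qquad \|\kappa_x-\kappa_{x'}\|_{\mathcal H}\le2\Gamma\|x-x'\|_2,\qquad \Big\|\prod_{i=1}^j\langle u_i,\cdot\rangle\Big\|_{\mathcal H}\le a_j^{-1/2}\prod_{i=1}^j\|u_i\|_2 .\tag{1}$$

We will use three conditions on the coefficients, each for some $b>0$.

- **(G)** $a_j\ge e^{-bj}$ for all $j\ge1$ of one parity.
- **(S)** $a_j\ge e^{-b\sqrt j}$ for all $j\ge1$ of one parity.
- **(U)** $a_j\le be^{-j/b}$ for all $j$.

Erf and GELU satisfy (G) and (U). Tanh, sigmoid and softplus satisfy (S), and hence (G). Lemma 6 verifies this.

### 2.2 Anisotropic Information Retrieval Inside a Cluster

Gradient descent fits the large eigendirections of the NTK first, an effect named Anisotropic Information Retrieval in [2]. On clustered data these directions correspond to the cluster means. What remains is the variation inside each cluster, which can have $\ell_2$ norm of order $\epsilon\sqrt n$. During long training this residual could concentrate on one input and flip its sign. Self-distillation would then reinforce the error.

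An argument based only on the $\ell_2$ norm therefore stops at $\epsilon\approx n^{-1/2}$. We control each coordinate instead. If a function of norm $B$ nearly fits the clean labels, then learning those labels creates a variation of only $O(\epsilon B)$ inside a cluster, up to the fitting error. We show that $B$ grows very slowly with $n$. For erf and GELU its growth is nevertheless enough to cause failure.

## 3 Noisy Label Refinery

### 3.1 Related Works

Mixing labels with predictions goes back at least to the bootstrapping method of Reed et al. [4]. Apart from [1, 2], the closest guarantee is that of Zhou et al. [5]. They mix labels with raw predictions and allow an inverse polylogarithmic radius. Their bound on $n^{-1/2}\|f-\tilde y\|_2$ is at least four times the corruption rate, so it does not give convergence to the true labels.

Hu et al. [6] prevent memorization by explicit regularization. Das and Sanghavi [7], Jeong and Chung [8], and Das et al. [9] study separate rounds of distillation or retraining with linear models or fixed features. We know of no earlier improvement of the radius in [2] for exact convergence, and of no lower bound for it.

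Several of our tools are borrowed. The cluster subspace comes from [1], and the division into fitting the signs and then enlarging the margin comes from [2]. Tracking the distance to a reference weight matrix is standard; see [10]. Bounding the path length by the decrease of the residual follows [11]. Regularized spectral approximation of a kernel matrix follows [12]. Our lower bound is related in spirit to the instability of analytic interpolation [13].

### 3.2 The Self-Distillation Algorithm

**Definition 1 (Noisy clusterable dataset [1, 2]).** The unit vectors $x_1,\dots,x_n$, $n\ge2$, are the rows of $X$ and are partitioned into $K$ clusters.

- Cluster $l$ has $n_l\ge pn$ points, all within distance $\epsilon$ of a unit vector $c_l$.
- The matrix $\mathbf C$ of centers satisfies $\lambda(\mathbf C)>0$.
- The true labels $\tilde y\in\{\pm1\}^n$ are constant on each cluster.
- The observed labels $y\in\{\pm1\}^n$ differ from $\tilde y$ on at most a fraction $\rho<1/2$ of each cluster, in arbitrary positions.

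Write $f_t=f(W_t,X)$, and let $J_t$ be the Jacobian of $W\mapsto f(W,X)$ at $W_t$. The algorithm of [2] is
$$\hat y_t=\alpha_ty+(1-\alpha_t)h(f_t),\qquad W_{t+1}=W_t-\eta J_t^\top(f_t-\hat y_t),\qquad \eta=\frac1{2\Gamma^2n}.$$
Fix $\delta\in(0,1/2)$ and put
$$\gamma=1-2\rho,\qquad \tau=\frac{8\Gamma^2}{p\lambda(\mathbf C)},\qquad T_0=\Big\lceil\tau\log\frac{48\Gamma\sqrt{\log(16K/\delta)}}{\gamma\sqrt p}\Big\rceil .$$

**Definition 2 (Admissible parameters).** The label function $h:\mathbb R\to[-1,1]$ satisfies $h(u)=\operatorname{sgn}u$ for $|u|\ge\gamma/4$. The weights $\alpha_t\in[0,1]$ are nonincreasing, tend to $0$, and satisfy
$$1-\alpha_{T_0}\le\frac{\gamma}{16\tau},\qquad \alpha_t-\alpha_{t+1}\le\frac{\gamma\sqrt p}{16\tau}.$$

Both $h=\operatorname{sgn}$ and the clipped linear function of [2] are admissible. One admissible schedule stays at $1$ until $T_0$ and then decreases linearly to $0$ in $\lceil16\tau/(\gamma\sqrt p)\rceil$ steps. It does not depend on $n$.

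### 3.3 Theoretical Foundation of Self-Distillation

**Theorem 1.** *Let $h$ and $(\alpha_t)$ be admissible. Let $\zeta\in(0,1]$ and $\xi=\gamma\zeta/100$. Suppose some $F\in\mathcal H$ has $\|F\|_{\mathcal H}\le B$ and $\|F(X)-\tilde y\|_2\le\xi$. Define*
$$T_2=\min\Big\{t:\alpha_t<\frac{\zeta}{24\sqrt n}\Big\},\qquad A=\sum_{t<T_2}\alpha_t^2,\qquad N=n+A+B^2,$$
$$D=\sqrt{\min\{d+\log K,\ \log n\}+\log(2/\delta)},\qquad \ell=\log\frac N{\xi\delta}.$$
*There are $c,C>0$ depending only on $\Gamma$ such that, if*
$$\epsilon\le\frac{c\,\gamma}{\tau+\sqrt A+B+D},\qquad k\ge\frac{CnN^2\ell^4}{\xi^2},\tag{2}$$
*then the following hold with probability at least $1-\delta$.*

*(a) $\tilde y_if(W_t,x_i)\ge\gamma/2$ for every $i$ and every $t\ge T_0$.*

*(b) $\|f_t-\tilde y\|_2\le\zeta/2$ for every $t\ge T$, for some $T\le CnN\ell/\zeta^2$.*

*(c) If also $\lambda(X)>0$ and $k\ge Cn/\lambda(X)^2$, then $W_t$ converges and*
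$$\lim_{t\to\infty}\|f(W_t,X)-\tilde y\|_2=0 .$$
*Once $t\ge T$ and $\alpha_t=0$, each step multiplies this error by at most $1-\eta\lambda(X)/16$.*

The next theorem constructs $F$ for every dataset of sufficiently small radius.

**Theorem 2.** *Fix $\phi,\rho,p,\delta$, the Gram matrix $\mathbf C\mathbf C^\top$, and an admissible schedule with $\sum_t\alpha_t^2<\infty$. Constants below may depend on these, but not on $n$, $\zeta$ or, unless indicated, $d$. Put $\bar n=n/\zeta^2$. In (ii)–(iv) assume $|\langle c_l,c_{l'}\rangle|<1$ for $l\ne l'$. The conclusions of Theorem 1 hold for $k\ge C\bar n^3\log^4\bar n$ in each of the following cases.*

*(i) $\epsilon\le c\,\bar n^{-1/2}$.*

*(ii) $\phi$ is not affine and $\epsilon\le c\,\bar n^{-\beta}$, for any fixed $\beta>0$. Here $c,C$ depend on $\beta$.*

*(iii) (G) holds and $\epsilon\le\exp(-C\sqrt{\log\bar n})$.*

*(iv) (S) holds and $\epsilon\le c$. Here $c,C$ depend on $d$.*

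**Comparison with [2].** Fix $\Gamma$ and $\delta$, let $n>K$, and take $\zeta=1$ and $p=\min_ln_l/n\ge1/n$. The schedule conditions of [2] imply
$$\alpha_t-\alpha_{t+1}\le\frac{\gamma}{128\tau\sqrt n},\qquad 1-\alpha_{T_1}\le\frac\gamma{16\tau}\quad\text{for some }T_1\ge T_0 .$$
Those schedules are therefore admissible, and they have $T_2\gtrsim\tau\sqrt n/\gamma$. The other hypotheses of [2] imply
$$\epsilon\lesssim\frac{\gamma^2}{\sqrt{nd}\,T_2}\lesssim\frac{\gamma^3}{\tau n\sqrt d},\qquad k\gtrsim\frac{n^3T_2^4}{\gamma^2}+\frac1{\lambda(X)^3}.$$
Two points share a cluster, so (1) gives $\lambda(X)\le8\Gamma^2\epsilon^2$. Their width is thus $\Omega(n^6d^3)$.

The proof of (i) gives $B\le\sqrt\tau$ whenever $\epsilon\sqrt{n\tau}\le\xi$, and $A\le T_2$ always holds. So the last display implies, up to constants, all hypotheses of Theorem 1, including those of (c). Parts (a) and (b) remain valid even when $\lambda(X)=0$.

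### 3.4 Distillation $\neq$ Early Stopping

**Theorem 3.** *Let $\phi$ satisfy (G) and (U). Fix $\rho,\delta\in(0,1/2)$, $p=1/3$, and two orthogonal centers in $\mathbb R^3$. There is $c>0$ such that, for every sufficiently large $n$, some dataset with*
$$\epsilon=\exp(-c\sqrt{\log n}),\qquad\lambda(X)>0,$$
*and exactly one corrupted label has the following property. For all sufficiently large $k$ and every admissible $h$ and $(\alpha_t)$, with probability at least $1-\delta$,*
$$\operatorname{sgn}f_{T_0}=\tilde y,\qquad\text{but}\qquad\|f_t-y\|_2\le\tfrac12\quad\text{for all }t\ge n^{1/10}.$$
*In particular, $\liminf_t\|f_t-\tilde y\|_2\ge3/2$.*

Theorems 2(iii) and 3 identify the critical radius for erf and GELU as $\exp(-\Theta(\sqrt{\log n}))$. On the datasets of Theorem 3, stopping at $T_0$ recovers every label, while continued self-distillation does not.

## 4 Conclusion and Discussion

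Self-distillation can dispense with early stopping on clusters whose radius is subpolynomially small in $n$. Whether the radius must shrink at all depends on the activation. In dimension three it must shrink for erf, and it need not for tanh.

Like [2], our results concern the training inputs. The lower bound concerns worst-case inputs and the dependence on $n$. We do not claim that the width, or the dependence on $\gamma$ and $\tau$, is optimal. The critical radius for randomly sampled inputs remains open.

## Appendix A: Proof Details

Weight matrices are treated as vectors. Unmarked norms are Euclidean, Hilbert or operator norms. In A.1 and A.2, constants depend only on $\Gamma$.

### A.1 Neural Network Properties

Bounding the Jacobian row by row shows that $\|J(W)\|\le\Gamma\sqrt n$ and that $J$ is $L$-Lipschitz, with $L=\Gamma\sqrt{n/k}$. Hence
$$\|f(W',X)-f(W,X)-J(W)(W'-W)\|\le\tfrac L2\|W'-W\|^2.\tag{3}$$
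Put $\Phi(x)=\nabla_Wf(W_0,x)$, so that $\|\Phi(x)\|\le\Gamma$. Define
$$H=\Sigma(X),\quad \hat H=J_0J_0^\top,\quad G=\eta\hat H,\quad Q=I-G,\quad P=I-\eta J_0^\top J_0 .$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that averages over each cluster, and let $\Pi^\perp=I-\Pi$. Since $0\preceq G\preceq I/2$,
$$\|GQ^j\|\le\frac1{j+1},\qquad\|Q^jJ_0\|\le\frac1{\sqrt{\eta(j+1)}}.\tag{4}$$

Suppose $\Theta_0=0$ and $\Theta_{s+1}=\Theta_s-\eta J_0^\top(J_0\Theta_s-u_s)$. Expanding the square gives $\|\Theta_{s+1}\|^2\le\|\Theta_s\|^2-\eta\|J_0\Theta_s\|^2+\eta\|u_s\|^2$. Thus
$$\|\Theta_t\|^2\le\eta\sum_{s<t}\|u_s\|^2.\tag{5}$$
Since $\sum_jv_j=0$, the Gaussian Poincaré inequality gives, for any unit inputs $X$ and any vector $b$,
$$\mathbb E\big(b^\top f(W_0,X)\big)^2=\operatorname{Var}\big(b^\top\phi(Xw)\big)\le b^\top\Sigma(X)b.\tag{6}$$

Set
$$R_0=4\sqrt{N\ell},\qquad T=T_2+\big\lceil(24R_0/\zeta)^2/\eta\big\rceil .$$
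The definition of $A$ gives $T_2\le576nA/\zeta^2$. Therefore $\eta T\le CR_0^2/\zeta^2$ and $\log T\le C\ell$. Also $\alpha_{T_0}\ge1/2$, so $T_2>T_0$ and $N\ge T_0/4\ge\tau/4$.

**Lemma 1 (Initialization).** *Under the hypotheses of Theorem 1, the following hold with probability at least $1-\delta$.*

1. *$\|\Phi(x)-\Phi(x')\|\le3\Gamma\|x-x'\|$ for all $x,x'$ among the inputs and centers.*
2. *The Gram matrix of the $\Phi(c_l)$ is at least $\lambda(\mathbf C)I/2$. In case (c), also $\hat H\succeq\lambda(X)I/2$.*
3. *$\|\Pi f_0\|_\infty\le\Gamma\sqrt{2\log(16K/\delta)}$.*
4. *There are $U^*$ and $U^\dagger$ with $\|U^*\|\le\sqrt2B$ and $\|U^\dagger\|\le R_0$ such that*
$$\|J_0U^*-\tilde y\|\le2\xi,\qquad\|f_0+J_0U^\dagger-\tilde y\|\le2\xi .$$
5. *$\|\Pi^\perp Q^tf_0\|_\infty\le C\epsilon D+\xi$ for all $t\le T$.*

*Proof.* We exclude at most eight events, each of probability at most $\delta/8$.

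*Items 1 and 3.* We have
$$\|\Phi(x)-\Phi(x')\|\le\Gamma\|x-x'\|+\Gamma k^{-1/2}\|W_0(x-x')\| .$$
For a unit vector $u$, $\Pr(\|W_0u\|>2\sqrt k)\le e^{-k/2}$. A union bound gives item 1. Each cluster mean of $f_0$ is a centered $\Gamma$-Lipschitz function of $W_0$, so Gaussian concentration gives item 3.

*Item 2.* We use the matrix Chernoff bound [14, Theorem 1.1] in the following form. If independent positive semidefinite $m\times m$ matrices have norms at most $b$ and their expectations sum to $I$, then their sum lies between $I/2$ and $2I$, except with probability $2me^{-1/(8b)}$. Deterministic summands of any size are allowed, since they can be split into small pieces.

Each neuron contributes trace at most $\Gamma^2m/k$ to the Gram matrix of $m$ points. After conjugating by the inverse square root of the expectation, we may take $b=\Gamma^2K/(k\lambda(\mathbf C))\le N/k$ for the centers. For the inputs we may take $b=\Gamma^2n/(k\lambda(X))$. In case (c), the two width conditions together imply $k\ge Cn\ell/\lambda(X)$. This proves item 2.

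*Two matrix comparisons.* Let $\nu=c_0\xi^2/(N\ell)$ for a small constant $c_0\le1/16$. Write $w_j$ for the rows of $W_0$, and put
$$z_j=\phi(Xw_j)-\phi(Xw_{j+k/2}),\qquad S=\frac1k\sum_{j\le k/2}z_jz_j^\top .$$
By (6), $\mathbb ES\preceq H$. We claim that each of the bounds
$$\hat H+\nu I\succeq\tfrac12(H+\nu I),\qquad S\preceq2(H+\nu I)\tag{7}$$
fails with probability at most $\delta/8$.

For the first, apply matrix Chernoff after conjugating by $(H+\nu I)^{-1/2}$, with $b=\Gamma^2n/(k\nu)$. For the second, all $\|z_j\|^2$ are at most $4\Gamma^2n\log(16nk/\delta)$, except with probability $\delta/16$. Replace any larger $z_j$ by zero, add a deterministic positive semidefinite matrix to make the expectation $H+\nu I$, and apply the same bound. Both applications need only $k/\log(16nk/\delta)\ge Cn\ell/\nu$, which follows from (2).

Now swap each pair $(w_j,w_{j+k/2})$ independently with probability $1/2$. This preserves the law of $W_0$, the matrix $S$, and all inner products of the vectors $\Phi(x)$. It turns $f_0$ into $k^{-1/2}\sum_j\pm z_j$ with independent signs. Condition on the weights before the swap, and assume item 1 and (7). Then $b^\top f_0$ is sub-Gaussian with variance proxy
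$$b^\top Sb\le4\,b^\top(\hat H+\nu I)b.\tag{8}$$

*Item 4.* Apply (8) to each coordinate of $(\hat H+\nu I)^{-1/2}f_0$. Except with probability $\delta/8$,
$$f_0^\top(\hat H+\nu I)^{-1}f_0\le8n\log(16n/\delta).$$
By (7), $F(X)^\top(\hat H+\nu I)^{-1}F(X)\le2B^2$. For any $u$, the vector $U=J_0^\top(\hat H+\nu I)^{-1}u$ satisfies
$$\|U\|^2+\nu^{-1}\|J_0U-u\|^2=u^\top(\hat H+\nu I)^{-1}u .$$
Take $u=F(X)$ and $u=F(X)-f_0$. The right sides are at most $2B^2$ and $R_0^2$, respectively. Since $\nu R_0^2\le\xi^2$, item 4 follows.

*Item 5.* Let $\mathcal T$ consist of $0$ and the vectors $b_{i,t}=Q^t\Pi^\perp\mathbf e_i$ for $i\le n$ and $t\le T$. They have norm at most $1$. By (8), the process $b^\top f_0$ has sub-Gaussian increments for a metric bounded by $2\|J_0^\top(b-b')\|+4\sqrt\nu$.

We have $J_0^\top b_{i,t}=P^tV_i$, where $V_i$ is $\Phi(x_i)$ minus its cluster mean. By item 1, $\|V_i\|\le6\Gamma\epsilon$. So $\mathcal T$ has diameter at most $24\Gamma\epsilon+4\sqrt\nu$.

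For $u\in(0,1]$, choose a $u\epsilon$-net of each cluster from among its points. Together these nets have at most $\min\{n,K(3/u)^d\}$ points. Moving $i$ to its net point changes $P^tV_i$ by at most $3\Gamma u\epsilon$. Since $0\preceq P\preceq I$,
$$\|P^sV_i-P^tV_i\|^2\le\|P^sV_i\|^2-\|P^tV_i\|^2\qquad(s\le t).$$
Grouping times by the value of $\|P^tV_i\|^2$ therefore splits each trajectory into at most $2u^{-2}$ sets of diameter at most $6\Gamma u\epsilon$. Hence $\mathcal T$ has a net of radius $18\Gamma u\epsilon+4\sqrt\nu$ and size at most $3u^{-2}\min\{n,K(3/u)^d\}$.

Dudley's inequality [15, Theorem 8.1.6] bounds $\sup_{b\in\mathcal T}|b^\top f_0|$, except with probability $\delta/8$, by
$$C\int_0^\infty\sqrt{\log\mathcal N(\mathcal T,r)}\,dr+C\operatorname{diam}(\mathcal T)\sqrt{\log(16/\delta)},$$
where $\mathcal N$ is the covering number. Use the nets above for $r\ge8\sqrt\nu$, and use $\log|\mathcal T|\le C\ell$ for smaller $r$. The result is at most $C\epsilon D+C\sqrt{\nu\ell}$. The last term is at most $\xi$ when $c_0$ is small. ∎

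Item 1 also gives
$$\|\Pi^\perp J_0\|\le3\Gamma\epsilon\sqrt n,\qquad\|\Pi^\perp J_0U\|_\infty\le6\Gamma\epsilon\|U\|\quad\text{for all }U.\tag{9}$$

### A.2 Proof of Theorem 1

We work on the event of Lemma 1. In the first stage, up to time $T$, we show that all signs become correct and stay correct. At time $T$ the whole residual is small in $\ell_2$. In the second stage a descent inequality keeps it small forever.

#### A.2.1 The First Stage: Keeping Every Sign

Define
$$y_t^\circ=\tilde y+\alpha_t(y-\tilde y),\qquad e_t=\hat y_t-\tilde y .$$
We compare $f_t$ with the linear recursion
$$g_0=f_0,\qquad g_{t+1}=g_t-G(g_t-\hat y_t).$$
It is driven by the targets of the actual network, so no continuity of $h$ is needed.

Let $(\mathrm I_t)$ be the statement that $h(f_s)=\tilde y$ for all $T_0\le s<t$. It is vacuous for $t\le T_0$. Under $(\mathrm I_t)$ we have $\hat y_s=y_s^\circ$ for $T_0\le s<t$. For all $s<t$, admissibility then gives
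$$\|\hat y_s-y_s^\circ\|_\infty\le\frac\gamma{8\tau},\qquad\|e_s\|_\infty\le4\alpha_s .$$
Consequently
$$\eta\sum_{s<\min(t,T_2)}\|e_s\|^2\le8A,\qquad\|e_s\|\le\frac\zeta{12}\quad(T_2\le s<t).\tag{10}$$

**Lemma 2 (Linearization).** *If $t\le T$ and $(\mathrm I_t)$ holds, then $\|f_t-g_t\|\le\xi$.*

*Proof.* Let $R=C_1R_0$, where $C_1\ge1$ is fixed below. By (2), we may assume that $LR^2\ell/\xi$ is smaller than any given constant. Put $r_s=f_s-\hat y_s$ and $\Delta_s=W_s-W_0-U^\dagger$.

Suppose $\|\Delta_s\|\le R$. Expand $f(W_0+U^\dagger,X)$ by (3), once at $W_0$ and once at $W_s$. This gives $J_s\Delta_s=r_s+b_s$ with
$$\|b_s\|\le\|e_s\|+2\xi+LR^2\le\|e_s\|+3\xi .$$
Therefore
$$\|\Delta_{s+1}\|^2\le\|\Delta_s\|^2-2\eta\langle r_s,r_s+b_s\rangle+\tfrac\eta2\|r_s\|^2\le\|\Delta_s\|^2-\tfrac\eta2\|r_s\|^2+\eta\|b_s\|^2 .$$
By (10),
$$\eta\sum_{s<t}(\|e_s\|+3\xi)^2\le16A+C\eta T\zeta^2\le CR_0^2,$$
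with $C$ independent of $C_1$. Choose $C_1^2\ge C+1$. Induction then gives $\|\Delta_s\|\le R$, and so
$$\|W_s-W_0\|\le2R\quad(s\le t),\qquad\eta\sum_{s<t}\|r_s\|^2\le2R^2.\tag{11}$$

Let $u_s=f_0+J_0(W_s-W_0)$ and $q_s=f_s-u_s$. By (3), $\|q_s\|\le2LR^2$. Subtracting the recursions for $u_s$ and $g_s$ yields
$$u_t-g_t=-\sum_{s<t}Q^{t-1-s}\big(Gq_s+\eta J_0(J_s-J_0)^\top r_s\big).$$
By (4), (11) and Cauchy–Schwarz,
$$\|f_t-g_t\|\le2LR^2+\sum_{s<t}\Big(\frac{2LR^2}{t-s}+2LR\sqrt{\frac\eta{t-s}}\,\|r_s\|\Big)\le CLR^2\ell\le\xi .\qquad∎$$

**Lemma 3 (Variation inside a cluster).** *If $t\le T$ and $(\mathrm I_t)$ holds, then*
$$\|\Pi^\perp g_t\|_\infty\le\frac\gamma{16}+\frac1{12}\mathbf 1\{t>T_2\}.$$

*Proof.* Let $\Theta_s$ be the recursion in (5) with inputs $e_s\mathbf 1\{s<T_2\}$. By (10), $\|\Theta_t\|^2\le8A$. By linearity,
$$g_t=Q^tf_0+(I-Q^t)\tilde y+J_0\Theta_t+\sum_{T_2\le s<t}\alpha_sGQ^{t-1-s}(y-\tilde y).\tag{12}$$
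The matrix multiplying $y-\tilde y$ lies between $0$ and $\alpha_{T_2}I$. So the last term has norm at most $\zeta/12$, and it vanishes for $t\le T_2$.

The second term is within $2\xi$ of $J_0(I-P^t)U^*$ in $\ell_2$. By (9) and item 5 of Lemma 1, the first three terms contribute at most $C\epsilon(D+B+\sqrt A)+3\xi$ to $\|\Pi^\perp g_t\|_\infty$. By (2), this is at most $\gamma/16$. ∎

**Lemma 4 (Cluster means).** *Let $m_t=\Pi(g_t-y_t^\circ)$ and $\omega=1-1/\tau$. Suppose $\epsilon\le\gamma/(48\tau)$ and $\|\Pi^\perp g_s\|_\infty\le1$ for $s<t$. Then*
$$\|m_t\|_\infty\le\frac{\omega^t\|m_0\|_\infty}{\sqrt p}+\sum_{s<t}\omega^{t-1-s}\Big(\frac{\alpha_s-\alpha_{s+1}}{\sqrt p}\|\Pi(y-\tilde y)\|_\infty+\frac12\|\hat y_s-y_s^\circ\|_\infty+3\epsilon\Big).\tag{13}$$
*If also $t\ge T_0$ and $(\mathrm I_t)$ holds, then $\|m_t\|_\infty\le\gamma/4$.*

*Proof.* Let $u$ be constant on clusters, with values $u_l$. Items 1 and 2 of Lemma 1 give
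$$\|J_0^\top u\|\ge\Big\|\sum_ln_lu_l\Phi(c_l)\Big\|-3\Gamma\epsilon\sqrt n\|u\|\ge\Big(\sqrt{\tfrac{p\lambda(\mathbf C)}2}-3\Gamma\epsilon\Big)\sqrt n\|u\|\ge\tfrac12\sqrt{pn\lambda(\mathbf C)}\,\|u\|.$$
Thus $\bar G=\Pi G\Pi$ has spectrum in $[1/\tau,1/2]$ on the range of $\Pi$. For such $u$,
$$\|(I-\bar G)^ju\|_\infty\le(pn)^{-1/2}\omega^j\|u\|\le p^{-1/2}\omega^j\|u\|_\infty .$$
Put $\bar J=\Pi J_0$. Its rows have norm at most $\Gamma$, and $I-\eta\bar J^\top\bar J$ contracts its row space by the factor $\omega$. Hence every row of $(I-\bar G)^j\bar J=\bar J(I-\eta\bar J^\top\bar J)^j$ has norm at most $\Gamma\omega^j$.

The recursion for $g_s$ gives
$$m_{s+1}=(I-\bar G)m_s+(\alpha_s-\alpha_{s+1})\Pi(y-\tilde y)+\eta\bar JY_s,$$
$$Y_s=J_0^\top(\hat y_s-y_s^\circ)-J_0^\top\Pi^\perp(g_s-y_s^\circ).$$
By (9), $\|Y_s\|\le\Gamma n(\|\hat y_s-y_s^\circ\|_\infty+6\epsilon)$. Unrolling the recursion proves (13).

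Finally, $\|\Pi(y-\tilde y)\|_\infty\le1$, and item 3 gives $\|m_0\|_\infty\le3\Gamma\sqrt{\log(16K/\delta)}$. Under the additional assumptions, each of the four contributions to (13) is at most $\gamma/16$. ∎

We can now close the induction. The cluster means of $y_t^\circ$ satisfy $\tilde y_i(\Pi y_t^\circ)_i\ge1-2\rho\alpha_t$. This is always at least $\gamma$, and it is at least $23/24$ for $t>T_2$. After subtracting $\frac1{12}\mathbf 1\{t>T_2\}$, at least $7\gamma/8$ remains. So if $T_0\le t\le T$ and $(\mathrm I_t)$ holds, Lemmas 2–4 give
$$\tilde y_if(W_t,x_i)\ge\frac{7\gamma}8-\frac\gamma4-\frac\gamma{16}-\xi\ge\frac\gamma2 .$$
This proves $(\mathrm I_{t+1})$, and hence (a) up to time $T$.

At time $T$, use (12) and $J_0\Theta_T=Q^{T-T_2}J_0\Theta_{T_2}$. Together with (4), item 4 of Lemma 1, and Lemma 2, they give
$$\|f_T-\tilde y\|\le\frac{R_0+\sqrt{8A}}{\sqrt{\eta(T-T_2)}}+2\xi+\frac\zeta{12}+\xi\le\frac\zeta4.\tag{14}$$

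#### A.2.2 The Second Stage: Training Forever

The next lemma is deterministic and holds at every width.

**Lemma 5 (Trapping).** *For $u\in\{\pm1\}^n$, put*
$$r_t=f_t-u-\alpha_t(y-u),\qquad\mathcal E_t=\|r_t\|+\alpha_t\|y-u\| .$$
*If $\mathcal E_{t_0}\le1/2$, then for every $t\ge t_0$,*
$$\|f_t-u\|\le\mathcal E_t,\qquad\mathcal E_{t+1}\le\mathcal E_t-\frac{\eta\|J_t^\top r_t\|^2}{2\|r_t\|}.$$
*The fraction is read as $0$ when $r_t=0$.*

*Proof.* The first bound is the triangle inequality. If $\mathcal E_t\le1/2$, it implies $h(f_t)=u$, so $r_t=f_t-\hat y_t$. Since $\eta\|J_t\|^2\le1/2$,
$$\|r_t-\eta J_tJ_t^\top r_t\|\le\big(\|r_t\|^2-\tfrac32\eta\|J_t^\top r_t\|^2\big)^{1/2}\le\|r_t\|-\frac{3\eta\|J_t^\top r_t\|^2}{4\|r_t\|}.$$
The remainder in (3) is at most $\frac L2\eta^2\|J_t^\top r_t\|^2$. This is at most $\eta\|J_t^\top r_t\|^2/(4\|r_t\|)$, because $L\eta\le1/2$ and $\|r_t\|\le1$. Changing $\alpha_t$ to $\alpha_{t+1}$ adds at most $(\alpha_t-\alpha_{t+1})\|y-u\|$ to the residual, and the second term of $\mathcal E_t$ drops by exactly this amount. The claim follows by induction. ∎

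Apply Lemma 5 with $u=\tilde y$. By (14), $\mathcal E_T\le\zeta/4+\zeta/6\le\zeta/2$. This proves (b) and the rest of (a).

For (c), let $\sigma=\sqrt{\lambda(X)/8}$, so that $\sigma_{\min}(J_0)\ge2\sigma$. As long as $t\ge T$ and $\sigma_{\min}(J_t)\ge\sigma$, Lemma 5 gives
$$\mathcal E_t-\mathcal E_{t+1}\ge\tfrac\sigma2\|W_{t+1}-W_t\|\ge\tfrac{\eta\sigma^2}2\|r_t\|.\tag{15}$$
Together with (11), this keeps the next iterate within $2R+1/\sigma$ of $W_0$. The width conditions give $L\le\sigma^2/4$ and $LR^2\le\xi$, so $L(2R+1/\sigma)\le\sigma$. By induction, $\sigma_{\min}(J_t)\ge\sigma$ for all $t\ge T$.

Summing (15) shows that $W_t$ converges and that $r_t\to0$. Since $\alpha_t\to0$, we obtain $f_t\to\tilde y$. When $\alpha_t=0$ we have $\mathcal E_t=\|f_t-\tilde y\|$, and (15) is the stated contraction. ∎

### A.3 Proof of Theorem 2

Estimates of the following kind are known; see [16] for related bounds. We include a proof of the form we need.

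**Lemma 6.** *Erf and GELU satisfy (G) and (U). Tanh, sigmoid and softplus satisfy (S).*

*Proof.* In each case $\phi^{(r)}(z)=\int\cos(uz)\psi(u)\,du$, where $\psi$ is a positive multiple of the function below.

| Activation | $r$ | $\psi(u)$ |
|---|---|---|
| erf | 1 | $e^{-u^2/4}$ |
| GELU | 2 | $(1+u^2)e^{-u^2/2}$ |
| tanh | 1 | $u/\sinh(\pi u/2)$ |
| sigmoid | 1 | $u/\sinh(\pi u)$ |
| softplus | 2 | $u/\sinh(\pi u)$ |

Gaussian integration by parts gives $a_j=(\mathbb E\phi^{(j)}(g))^2/(j-1)!$ for $g\sim\mathcal N(0,1)$. This vanishes when $j-r$ is positive and odd. For $j=r+2i$,
$$a_j=2\pi\,\frac{((2i-1)!!)^2}{(j-1)!}\,\big(\mathbb E\psi(\chi_{2i+1})\big)^2,$$
where $\chi_m$ is a chi variable with $m$ degrees of freedom. The fraction lies in $[j^{-2},1]$.

For erf and GELU, $\psi$ lies between two Gaussian functions, and $\mathbb Ee^{-c\chi_m^2}=(1+2c)^{-m/2}$. This gives (G) and (U). For the other three, $\psi(u)\ge ce^{-\pi|u|}$, and Jensen's inequality gives $\mathbb E\psi(\chi_m)\ge ce^{-\pi\sqrt m}$. ∎

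In Theorem 2, the quantities $\tau$, $A$ and $1/\gamma$ are bounded, and $D\le C\sqrt{\min\{d,\log n\}}$. It suffices to construct $F$ with pointwise error at most $\gamma/(100\sqrt{\bar n})$, with $B^2\le C\bar n$, and with $\epsilon(1+B+D)$ below a small constant.

**(i)** Let $F$ be the minimum-norm interpolant of the true labels at the centers. Its norm is at most $\sqrt{K/\lambda(\mathbf C)}\le\sqrt{\tau/8}/\Gamma$. By (1), its error at each input is at most $\epsilon\sqrt\tau$. This proves (i).

In the remaining cases, take
$$F(x)=\sum_l\tilde y^{(l)}q_l(\langle c_l,x\rangle),$$
where $\tilde y^{(l)}$ is the true label of cluster $l$. Fix $l$ and put $s_{l'}=\langle c_l,c_{l'}\rangle$ for $l'\ne l$. We need $q_l$ to be close to $1$ on $[1-\epsilon,1]$, and close to $0$ within distance $\epsilon$ of each $s_{l'}$.

**(ii)** The function $\phi'$ is bounded and nonconstant, so it is not a polynomial. Hence $a_j>0$ for infinitely many $j$ of some parity. Fix an integer $m\ge1/(2\beta)$. Require $q_l-1$ to vanish to order $m$ at $1$, and $q_l$ to vanish to order $m$ at each distinct nonzero $|s_{l'}|$.

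Suppose these are $r$ linear conditions. Choose $r$ exponents $j\ge m$ of that parity with $a_j>0$. By Descartes' rule of signs, a nonzero combination of $r$ monomials has at most $r-1$ positive roots, counted with multiplicity. So the conditions have a solution in the span of these monomials. By parity, and because $j\ge m$, it also vanishes to order $m$ at any negative or zero $s_{l'}$.

By (1), $B\le C_m$. The pointwise error is at most $C_m\epsilon^m$. This proves (ii).

**(iii)** Define
$$q(s)=s^2\prod_{l'\ne l}\frac{s^2-s_{l'}^2}{1-s_{l'}^2},\qquad\Psi_m(z)=\sum_{i=m}^{2m-1}\binom{2m-1}iz^i(1-z)^{2m-1-i},$$
$$o_m(s)=s\sum_{i<m}\binom{2i}i4^{-i}(1-s^2)^i .$$
We have $|\Psi_m(z)|\le(6|z|)^m$ for $|z|\le1/2$, and $1-\Psi_m(z)=\Psi_m(1-z)$. The sum in $o_m$ truncates the series for $1/|s|$, whose coefficients are positive and decreasing. Thus $|o_m|\le1$ on $[-1,1]$, and $0\le1-o_m(s)\le(1-s^2)^m$ on $(0,1]$.

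Take $q_l=\Psi_m\circ q$ if the parity in (G) is even, and $q_l=o_m\cdot(\Psi_m\circ q)$ if it is odd. This polynomial has the required parity and no constant term. Its degree is at most $Cm$, and the absolute values of its coefficients sum to at most $e^{Cm}$. By (1) and (G), $B\le e^{Cm}$. The pointwise error is at most $(C\epsilon)^m$.

Choose $m=\lceil\sqrt{\log\bar n}\rceil$. All requirements then hold when $\epsilon\le e^{-C'm}$ with $C'$ large. This proves (iii).

**(iv)** Choose an even, $2\pi$-periodic function $\chi$ of Gevrey class $5/4$ that equals $1$ near $0$ and vanishes near every $\arccos s_{l'}$. Also require $\chi(\vartheta+\pi)=\pm\chi(\vartheta)$, with the sign given by the parity in (S). Such a function exists because Gevrey classes of order greater than one contain cutoff functions. Its cosine coefficients $b_m$ are supported on that parity and satisfy $|b_m|\le Ce^{-cm^{4/5}}$.

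Set $q_l(\cos\vartheta)=\chi(\vartheta)$, that is, $q_l=\sum_mb_m\mathsf T_m$ in Chebyshev polynomials. For $\epsilon$ below a constant, $F(X)=\tilde y$ exactly. It remains to bound the norm.

By the Funk–Hecke formula, under the uniform probability measure on the sphere, the kernel $\langle x,x'\rangle^j$ acts on harmonics of degree $m\le j$, $m\equiv j\pmod2$, with eigenvalue
$$\frac{j!}{2^j\,(\frac{j-m}2)!\,(\frac d2)_{(j+m)/2}}\ \ge\ (j+1)^{1-d}\,2^{-j}\binom j{(j-m)/2}\ \ge\ (j+1)^{-d}e^{-m^2/j}.$$
Here $(a)_r$ is the rising factorial. We used $(d/2)_r\le r!\,(r+1)^{d-1}$ and the entropy lower bound for binomial coefficients.

The function $\mathsf T_m(\langle c_l,\cdot\rangle)$ has $L^2$ norm at most $1$. It contains only harmonics of degree at most $m$ with the parity of $m$. Let $j$ be the least integer of that parity with $j\ge\max\{1,m^{4/3}\}$. Then
$$\|\mathsf T_m(\langle c_l,\cdot\rangle)\|_{\mathcal H}^2\le a_j^{-1}(j+1)^de^{m^2/j}\le C_d\,e^{C_dm^{2/3}}.$$
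Since $4/5>2/3$, the series for $F$ converges absolutely in $\mathcal H$, and $B\le C_d$. ∎

### A.4 Proof of Theorem 3

We first find a few points in the two clusters whose minimum-norm interpolant takes the wrong value at another point of the first cluster. We then place the corrupted label at that point and show that training reaches it.

Constants in this section may depend on $\phi,\rho,\delta$. Asymptotic notation refers to $n\to\infty$, so that $\epsilon\to0$.

Any set of distinct, pairwise non-antipodal points has a positive definite kernel matrix. Indeed, that matrix dominates $a_j(\langle x_i,x_{i'}\rangle^j)_{i,i'}$ for every $j$, and the matrix in parentheses tends to $I$ as $j\to\infty$.

#### A.4.1 An Interpolant With the Wrong Sign

Let $c_1=\mathbf e_1$ have label $+1$, and let $c_2=\mathbf e_2$ have label $-1$.

**Lemma 7.** *There is a constant $C_2$ such that the following holds for small $\epsilon$, with $M=\lceil C_2\log(1/\epsilon)\rceil$. There is a set $Z$ consisting of $c_2$ and at most $M$ unit vectors at distance less than $\epsilon$ from $c_1$, one of which is $c_1$, such that:*

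1. *the minimum-norm interpolant $F$ of the true labels on $Z$ has $F(x_*)=-1$ at some unit vector $x_*$ with $\|x_*-c_1\|<\epsilon$;*
2. *$\lambda(Z)\ge\exp(-C\log^2(1/\epsilon))$.*

*Proof.* Put $z(\vartheta)=(\cos\vartheta,\sin\vartheta,0)$. Let $z_0=c_2$, and let $z_a=z(\vartheta_a)$ with $\vartheta_a=(a-1)\epsilon/(2M)$ for $1\le a\le M$. Let $F_m$ be the minimum-norm interpolant on $z_0,\dots,z_m$.

*The norms grow exponentially.* We can write $F_M(x)=\sum_j\sqrt{a_j}\langle U_j,x^{\otimes j}\rangle$ with $\sum_j\|U_j\|^2=\|F_M\|^2$. For complex $\vartheta$, $\|z(\vartheta)\|^2=\cosh(2\operatorname{Im}\vartheta)$. By (U), the function $F_M(z(\vartheta))-1$ is therefore analytic on a fixed strip $|\operatorname{Im}\vartheta|<b_0$, where it is bounded by $C\|F_M\|+1$.

This function vanishes at $\vartheta_1,\dots,\vartheta_M$ and equals $-2$ at $\pi/2$. Dividing by the Blaschke factors $\tanh(\pi(\vartheta-\vartheta_a)/(4b_0))$ of the strip gives
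$$2\le(C\|F_M\|+1)\tanh^M\!\big(\pi^2/(8b_0)\big).$$
For $C_2$ large, this implies $\|F_M\|\ge\epsilon^{-3}$. Since $\|F_1\|\le C$, there is a first $m\in[2,M]$ with
$$\beta:=\|F_m-F_{m-1}\|\ge\epsilon^{-2}.$$
For this $m$ we have $\|F_{m-1}\|\le2M\beta$.

*Moving one point off the equator.* Let $V=\operatorname{span}\{\kappa_{z_a}:a<m\}$, and let $q$ be the component of $\kappa_{z_m}$ orthogonal to $V$. Put $\sigma=\|q\|$ and $r=1-F_{m-1}(z_m)$. Then $\beta=|r|/\sigma$. Comparing $z_m$ with $z_{m-1}$ in (1) gives $0<\sigma\le\Gamma\epsilon/M\le\epsilon/4$.

Let $x(u)=z_m\cos u+\mathbf e_3\sin u$. By (U), the curve $u\mapsto\kappa_{x(u)}$ is smooth in $\mathcal H$ with bounded second derivative. Its derivative $\psi$ at $0$ has $\|\psi\|^2=\kappa'(1)>0$. Moreover $\langle\psi,\kappa_z\rangle=\kappa'(\langle z_m,z\rangle)\langle\mathbf e_3,z\rangle$, which vanishes on the equator. So $\psi$ is orthogonal to $V$ and to $q$.

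Take $Z=\{z_0,\dots,z_{m-1},x(\sigma)\}$. The component of $\kappa_{x(\sigma)}$ orthogonal to $V$, and the residual of $F_{m-1}$ at $x(\sigma)$, are
$$q'=q+\sigma\psi+O(\sigma^2),\qquad r'=r+O(\sigma^2M\beta)=r(1+O(\epsilon)).$$
The interpolant on $Z$ is $F=F_{m-1}+r'q'/\|q'\|^2$. Hence $\|F\|\le CM\beta$ and
$$|\langle F,\psi\rangle|=\beta\,\frac{\kappa'(1)}{1+\kappa'(1)}\,(1+O(\epsilon)).$$
The second derivative of $F(x(u))$ is at most $CM\beta$ in absolute value, and $M\epsilon\to0$. So on $|u|\le\epsilon/2$ its first derivative has constant sign and absolute value at least $c\beta\ge c\epsilon^{-2}$. Since $F(x(\sigma))=1$ and $\sigma\le\epsilon/4$, the value $-1$ is attained on this interval. This proves item 1.

*Conditioning.* The angle between any two points of $Z$ has sine at least $\epsilon/(4M)$. So for distinct $z,z'\in Z$, some linear form of norm at most $4M/\epsilon$ equals $1$ at $z$ and $0$ at $z'$. Multiply these forms over $z'\ne z$, and include a factor $\langle z,\cdot\rangle$ if the parity in (G) requires it.

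The product $L_z$ equals $1$ at $z$ and $0$ on the rest of $Z$. By (1) and (G), $\|L_z\|\le(CM/\epsilon)^{M+1}$. For any coefficients $(b_z)$ we have $|b_z|\le\|L_z\|\,\|\sum_{z'}b_{z'}\kappa_{z'}\|$. Therefore $\lambda(Z)\ge(\sum_z\|L_z\|^2)^{-1}$, which proves item 2. ∎

#### A.4.2 Training Memorizes the Corrupted Label

Choose the constant $c$ in Theorem 3 small enough that $\lambda(Z)\ge n^{-1/20}$. Form a dataset $X^\circ$ from:

- one copy of $x_*$, with the corrupted label $-1$;
- $\lfloor n/2\rfloor$ correctly labeled copies of $c_2$;
- correctly labeled copies of the other points of $Z$, dividing the remaining places as evenly as possible.

Each $z\in Z$ then makes up a fraction $\pi_z\ge1/(3M)$ of the sample. The actual dataset $X$ is a sufficiently small perturbation of $X^\circ$ with distinct points, so $\lambda(X)>0$. Put
$$\mu=\frac{\lambda(Z)}{6\Gamma^2M},\qquad t_1=T_0+\lceil\tau\log(1/\epsilon)\rceil,\qquad t_*=t_1+\lceil\mu^{-1}\log n\rceil .$$
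For large $n$ we have $t_*\le n^{1/10}$.

*Reduction to the kernel recursion.* Using the targets $\hat y_t$ of the actual run, define functions $g_t=f(W_0,\cdot)+\theta_t$ by
$$\theta_0=0,\qquad\theta_{t+1}=\theta_t-\eta\sum_i\big(g_t(x_i^\circ)-\hat y_{t,i}\big)\kappa_{x_i^\circ}.$$
Fix $n$, and let $k\to\infty$ and $X\to X^\circ$. By (1) and (6), $f_0$ is bounded in probability and $f_0-g_0(X^\circ)\to0$ in probability. The targets and Jacobians are bounded, so $\max_{t\le t_*}\|W_t-W_0\|$ is bounded in probability. Also $L\to0$, and $\hat H\to\Sigma(X^\circ)$ in probability. By (3),
$$f_{t+1}=f_t-\eta\Sigma(X^\circ)(f_t-\hat y_t)+o_P(1)\qquad(t<t_*),$$
uniformly over the targets. We may therefore fix the perturbation so that, for all large $k$,
$$\max_{t\le t_*}\|f_t-g_t(X^\circ)\|\le1/n\tag{16}$$
with probability at least $1-\delta/4$.

*The initial function.* Let $\sum_{z\in Z}b_z\kappa_z$ be the orthogonal projection of $\kappa_{x_*}$ onto the span of the $\kappa_z$, and let $\varphi=\kappa_{x_*}-\sum_zb_z\kappa_z$. Write $\tilde y_z$ for the true label of $z$. Since $c_1\in Z$,
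$$\|\varphi\|\le2\Gamma\epsilon,\qquad\|b\|\le\Gamma\lambda(Z)^{-1/2}\le\Gamma n^{1/40},\qquad\sum_zb_z\tilde y_z=F(x_*)=-1 .$$
By (6) and Chebyshev's inequality, except with probability $O(M\sqrt\epsilon)$,
$$|g_0(x)-g_0(c_1)|\le\epsilon^{3/4}\ \text{ on the first cluster of }X^\circ,\qquad\Big|g_0(x_*)-\sum_zb_zg_0(z)\Big|\le\epsilon^{3/4}.\tag{17}$$
Item 3 of Lemma 1 holds for $X^\circ$ at every width, except with probability $\delta/8$. We work on the intersection of these events, which has probability at least $1-\delta$. On it, $\|g_0(X^\circ)\|_\infty\le C$.

*The labels are first recovered.* The proofs of (5) and Lemma 4 use only three properties of the features: their norm bound, their Lipschitz bound, and the lower bound on the Gram matrix of the centers. By (1), they apply with $\kappa_x$ in place of $\Phi(x)$. In particular, $\|\theta_t\|\le C\sqrt t$.

For $t\le t_1$, this and (17) give $\|\Pi^\perp g_t(X^\circ)\|_\infty\le C\epsilon^{3/4}$. Lemma 4, (16) and induction now give $h(f_t)=\tilde y$ and $\operatorname{sgn}f_t=\tilde y$ for $T_0\le t\le t_1$.

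Here $\|\Pi(y-\tilde y)\|_\infty\le4/n$, and $\hat y_s=y_s^\circ$ for $T_0\le s<t_1$. So the right side of (13) is $O(\epsilon)$ at $t_1$, and
$$\|g_{t_1}(X^\circ)-\tilde y\|_\infty\le\sqrt\epsilon .$$

*The clean points are then interpolated.* Let $u_t=(g_t(z)-\tilde y_z)_{z\in Z}$ and $\|u\|_\pi^2=\sum_z\pi_zu_z^2$. Before $t_*$, the single point $x_*$ contributes a term of norm $O(\sqrt{t_*}/n)$ to each update of $\theta_t$. The sum of these norms is $O(n^{-17/20})$.

As long as $h(f_t)$ is correct on the clean points, their targets equal their true labels, whatever $\alpha_t$ is. In that case
$$u_{t+1}=\Big(I-\frac{\Sigma(Z)\operatorname{diag}(\pi)}{2\Gamma^2}\Big)u_t+O(\sqrt{t_*}/n),$$
with the error measured in $\|\cdot\|_\pi$. The subtracted matrix is self-adjoint for this norm and has spectrum in $[\mu,1/2]$. Thus
$$\|u_t\|_\pi\le(1-\mu)^{t-t_1}\sqrt\epsilon+Cn^{-17/20}.$$
It follows that $\|u_t\|_\infty\le\|u_t\|_2\le\sqrt{3M}\,\|u_t\|_\pi=o(1)$. By (16), the clean points stay correct, so the bound holds by induction up to $t_*$. At $t_*$, the $\ell_2$ error over all clean points is
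$$\sqrt n\,\|u_{t_*}\|_\pi=O(n^{-7/20}).$$

*The corrupted point follows the interpolant.* We have
$$g_{t_*}(x_*)=\sum_zb_zg_{t_*}(z)+\Big(g_0(x_*)-\sum_zb_zg_0(z)\Big)+\langle\theta_{t_*},\varphi\rangle .$$
The first term is $-1+O(\|b\|\,\|u_{t_*}\|_2)=-1+o(1)$. The second is $o(1)$ by (17). Since $\varphi$ is orthogonal to every $\kappa_z$ with $z\in Z$, only the updates from $x_*$ contribute to the third, which is therefore $o(1)$.

Together with (16), this gives $\|f_{t_*}-y\|\le1/2$ for large $n$. Lemma 5 with $u=y$ then gives $\|f_t-y\|\le1/2$ for every $t\ge t_*$. ∎
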